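# Pooling Liquidity with Limited Information: The Lovász Number Determines Small-Order Slippage in AMMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated Market Makers (AMMs) that trade the same pair can offset fragmentation by pricing on each other's order flow. They often see only part of it, because reading is costly, adoption is partial and messages between blockchains are slow. We determine how much slippage can be removed in two such environments. In the first, each AMM reads the orders of a given set of AMMs. In the second, AMMs on different chains communicate freely over links with symmetric latency. We require that total reserves, net of fees, never fall below the curve of the merged Constant Product Market Maker (CPMM). Up to the boundary, the depths that can be guaranteed to small orders are exactly those at which the weighted Lovász number of the graph of mutually informed AMMs is at most one. Given a suitable initial split of the liquidity, an explicit algorithm approaches this bound and, under any positive fee, protects every AMM from exploitation. It follows that one-way reading adds no guaranteed depth, and that on some graphs sharing information guarantees exponentially less slippage than merging pools.

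**Keywords:** Automated Market Makers (AMMs) · Global Market Maker (GMM) · Fragmentation · Slippage · Cross-Chain Liquidity · Lovász Number.

## 1 Introduction

The liquidity of a pair of crypto assets is usually spread over many AMMs and several blockchains. This is expensive for a trader who uses only one of them. If the liquidity is divided evenly among $n$ CPMMs, a small order suffers $n$ times the slippage that it would suffer in a single pool.

Bagnulo, Hernando-Veciana and Smyrniotis (2025) propose to attack this problem with information. The assets stay where they are, but each AMM uses the reserves of the others to set its price. Their analysis assumes that every AMM sees all the others without delay. However, their measurements show that each additional reading costs gas, and they leave partial adoption as an open question. Moreover, an AMM cannot learn immediately what has happened on another chain.

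In this paper, we ask how much of the depth of the merged pool can be recovered from the information that the AMMs actually have. An AMM has *depth* $d$ if its slippage on small orders, whatever the other small orders are, is at most that of a CPMM holding a fraction $d$ of all the liquidity. We require *solvency*: before counting fees, liquidity providers as a group never do worse than in the merged CPMM.

Two AMMs are *linked* if each reads the other. Across chains, they are linked if a round-trip message between them takes no longer than their two settlement times added together. Let $H$ be the graph of links. Our main result, Theorem 1, implies that the supremum of the depths that can be guaranteed at all the AMMs at once is

$$\frac{1}{\vartheta(H)},$$

where $\vartheta$ is the number that Lovász (1979) introduced to bound the Shannon capacity of a graph. The theorem also characterizes unequal depths.

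The upper bound allows discontinuous prices and unlimited memory. In the cross-chain environment it also allows any messages and any bridging of assets. The matching algorithm, which we call the *Linked Market Maker* (LMM), adds to the CPMM one closed-form term for each link. Any positive fee is enough to make it non-exploitable, although a smaller fee narrows the range of orders that benefit.

The characterization has three main implications. First, it gives the exact trade-off between guaranteed depth and settlement time across chains. With immediate settlement, no protocol improves on dividing the liquidity among separate CPMMs. Second, under partial adoption each adopter can approach the combined depth of the adopters, and reading the remaining pools adds nothing. Third, information can do more than imitate mergers. Merging the liquidity of mutually linked AMMs reaches the whole frontier only if $H$ is a perfect graph. On an explicit family of graphs, it leaves slippage $n^{c}$ times that of a single pool, whereas the LMM leaves a factor of about $\log_2 n$ or less.

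Section 2 reviews related work and Section 3 presents the model. Section 4 proves the characterization, Section 5 derives its implications, and Section 6 concludes.

## 2 Literature Review

The closest paper is Bagnulo et al. (2025), from which we take the idea of a global algorithm and the requirement of non-exploitability. They show that applying the CPMM formula to aggregate reserves, the *naive* GMM, allows individual AMMs to be drained. Their GMM avoids this by never paying more than the local CPMM. Their model has complete information and no fees. The LMM is consistent with their analysis, since after its fee it never pays more than the fee-free local CPMM. Its gain in depth is relative to CPMMs that charge the same fee.

A second group of papers deals with fragmentation by moving orders or assets. Angeris et al. (2022) study the optimal splitting of orders, and Wang (2026) studies how access costs limit the liquidity that can be reached in this way. Devorsetz and Herlihy (2026) remove arbitrage with atomic transfers between pools. Chen, Vaisman and Eyal (2024) divide an AMM into independent shards, and Aanes et al. (2023) guarantee prices for sequences of swaps across chains. We know of no earlier characterization of the depth that pricing rules can attain under partial or delayed information.

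Our arguments also draw on other fields. The connection between absence of manipulation and symmetric, positive semidefinite cross-impact is known from Alfonsi, Klöck and Schied (2016) and Schneider and Lillo (2019). Van Kervel (2015) studies the risk of displaying the same liquidity on several venues. Attiya and Welch (1994) bound response times by message delays in distributed systems, and our pairwise notion of a link resembles the causal condition of Hayden and May (2016). Our upper bound concerns sums of partly dependent variables, which Janson (2004) bounds using fractional colorings. The facts that we use about $\vartheta$ are classical. What is new is the identification of $\vartheta$ as the limit for all solvent algorithms, and an algorithm that approaches it with exact solvency at every price.

## 3 Our Benchmark: The Merged CPMM

There are $n$ AMMs that trade assets $X$ and $Y$. AMM $i$ starts with reserves $(b_ix^0,b_iy^0)$, where the *shares* $b_i>0$ add up to one. We write $k=x^0y^0$ and $r^0=y^0/x^0$. There are no deposits or withdrawals.

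An *order* is an amount $q\neq0$ of $X$ sent to one AMM, where $q<0$ is a purchase of $X$. Any order that leaves that AMM's reserve $x_i$ positive is allowed. The AMM pays an amount $\pi$ of $Y$, which is negative when the trader pays. It also collects a fee $\gamma|\pi|$ in $Y$, where $0\le\gamma<1$.

A *schedule* is a finite list of AMMs and submission times, one pair for each order. Orders to the same AMM have different times. We write $i(e)$ for the AMM of order $e$. The schedule determines which other orders each order *observes*, in one of two ways.

**Definition:** In the *reading environment*, each AMM reads a fixed set of other AMMs, and orders are executed one at a time. An order to $i$ observes all earlier orders to $i$ and to the AMMs that $i$ reads. Two AMMs are *linked* if each reads the other.

**Definition:** In the *cross-chain environment*, an order committed to $i$ at time $t$ is priced at time $t+w_i$, where $w_i\ge0$ is the *settlement time*. It observes an order committed to $j$ at time $t'$ if $t'+\delta_{ji}\le t+w_i$. Here $\delta_{ji}$ is the least time that information needs to travel from $j$ to $i$, relays included. We assume that $\delta_{ii}=0$ and that $\delta_{ji}=f_j+\ell_{ij}$ for $j\ne i$, where $f_j$ is the finality time of chain $j$ and $\ell_{ij}=\ell_{ji}$ is a latency. Two distinct AMMs are *linked* if

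$$\delta_{ij}+\delta_{ji}\le w_i+w_j .$$

In both cases $H$ denotes the graph of links. Every graph arises in both environments. Across chains, take $w_i=1$, with delay 1 for linked pairs and delay 2 for the others.

An *algorithm* gives the payment $\pi_e$ as an arbitrary function of the AMM, time and size of order $e$ and of the orders that it observes. In the cross-chain environment, a message or a bridged asset can only depend on orders whose news has had time to arrive, so the definition covers protocols that use them.

**Definition:** An algorithm is *solvent* if, for every schedule and all order sizes,

$$\Big(x^0+\sum_e q_e\Big)\Big(y^0-\sum_e\pi_e\Big)\ge k. \tag{1}$$

Equivalently, total reserves net of fees are worth at least $2\sqrt{kr}$ at every price $r$, which is the value of the merged CPMM at that price. Thus the aggregate impermanent loss is no larger than in the benchmark, and no round trip from the initial state makes a profit. Separate CPMMs, the naive GMM and the GMM all satisfy (1) when information is complete.

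Solvency does not prevent losses at one AMM that are offset by gains at another. For this we need a second condition.

**Definition:** An algorithm is *safe* if every order $q$ to an AMM $i$ with reserve $x_i$ satisfies

$$\pi-\gamma|\pi|\le \pi^{CP}\equiv b_i^2k\Big(\frac1{x_i}-\frac1{x_i+q}\Big). \tag{2}$$

The right side is the fee-free payment along the AMM's original constant product curve. Under a safe algorithm, $y_i-b_i^2k/x_i$ never decreases, where $y_i$ includes fees. Hence reserves stay positive, and no sequence of orders leaves an AMM with less of one asset and no more of the other. In particular, the algorithm is not exploitable in the sense of Bagnulo et al. (2025).

Finally, the *slippage* of an order $e$ of size $q$ is half the gap between the cost of buying $|q|$ and the proceeds of selling $|q|$, with all other orders held fixed:

$$\sigma_e=-\tfrac12\big(\pi_e(q)+\pi_e(-q)\big).$$

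A CPMM with marginal price $r$ and reserve $a$ of $X$ pays $rq/(1+q/a)$, so its slippage is $rq^2/a+O(q^4)$.

**Definition:** An algorithm *offers depth* $d=(d_1,\dots,d_n)$, with all $d_i>0$, if the following holds. For every schedule and every $\eta>0$ there is an $\varepsilon>0$ such that, whenever all orders have absolute size at most $\varepsilon$,

$$\sigma_e\le(1+\eta)\frac{r^0q_e^2}{d_{i(e)}\,x^0}\qquad\text{for every order } e. \tag{3}$$

Separate CPMMs offer $d_i=b_i$, and the merged CPMM corresponds to $d_i=1$. The next example shows what goes wrong when AMMs offer more depth than their information supports.

> **Toy example - Part 1: Offering the same liquidity twice.**
>
> Two AMMs on different chains hold 100 ETH and 400,000 UST each. Both settle immediately and apply the CPMM formula to the aggregate reserves known to them.
>
> A trader buys 10 ETH on both chains at once and pays 42,105 UST on each. When the news arrives, both AMMs see aggregate reserves of 180 ETH and 884,211 UST. The trader then sells 10 ETH on both chains at once and receives 46,537 UST on each. The AMMs have lost 8,864 UST.

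## 4 The Analysis of Global Market Makers with Limited Information

### 4.1 The Lovász Number

Let $\mathbf 1$ be the all-ones vector and $J=\mathbf 1\mathbf 1^{\top}$. We use two sets of symmetric $n\times n$ matrices:

$$\mathcal C(H)=\{C\succeq0:\ C_{ij}=0\text{ if } i,j\text{ are linked}\},$$

$$\mathcal G(H)=\{G\succeq J:\ G_{ij}=0\text{ if } i\ne j\text{ are not linked}\}.$$

A matrix $C$ will describe the covariance of an order flow. A matrix $G$ will describe how the flow at one AMM moves the price at another.

**Definition:** The *weighted Lovász number* of $H$ is

$$\vartheta(H,d)=\max\Big\{\mathbf 1^{\top}C\mathbf 1:\ C\in\mathcal C(H),\ \sum_i\frac{C_{ii}}{d_i}=1\Big\}.$$

It is homogeneous of degree one in $d$, and $\vartheta(H)=\vartheta(H,\mathbf 1)$. The following duality is standard (Lovász, 1979; Grötschel, Lovász and Schrijver, 1986).

**Proposition 1.** *$\vartheta(H,d)\le1$ if and only if some $G\in\mathcal G(H)$ has $G_{ii}\le1/d_i$ for all $i$.*

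*Proof.* Given such a $G$, every $C\in\mathcal C(H)$ satisfies $\langle J,C\rangle\le\langle G,C\rangle=\sum_iG_{ii}C_{ii}\le\sum_iC_{ii}/d_i$.

Conversely, consider the cone of matrices $P+E$, where $P\succeq0$ and $E$ is symmetric and supported on linked pairs. It is closed because no nonzero such $E$ is semidefinite, and its dual cone is $\mathcal C(H)$. If $\vartheta(H,d)\le1$, then $\operatorname{diag}(1/d_i)-J$ has a nonnegative inner product with every element of $\mathcal C(H)$. It therefore equals some $P+E$. Take $G=\operatorname{diag}(1/d_i)-E$. ∎

### 4.2 A Bound on Every Solvent Algorithm

Consider a trader whose orders are correlated, but in such a way that the direction of each order is a fair coin toss for the AMM that prices it. On average, that AMM can only charge slippage. Solvency, however, requires the AMMs to collect the slippage of the merged CPMM on the *sum* of the orders.

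**Proposition 2.** *Suppose that a solvent algorithm offers depth $d$. Fix a schedule and a matrix $K\succeq0$, indexed by its orders, that has a positive diagonal and satisfies $K_{ee'}=0$ whenever $e$ observes $e'\neq e$. Then*

$$\mathbf 1^{\top}K\mathbf 1\le\sum_e\frac{K_{ee}}{d_{i(e)}}. \tag{4}$$

*Proof.* Let $\xi$ be a centered Gaussian vector with covariance $K$. Let $\varphi$ be an odd step function that takes finitely many values and vanishes only at zero. Submit the orders $q_e=\varepsilon\varphi(\xi_e)$, which are allowed for small $\varepsilon$.

The variable $\xi_e$ is uncorrelated with the coordinates that $e$ observes, so it is independent of all of them jointly. Replacing $q_e$ by $-q_e$ therefore preserves the joint law of the arguments of $\pi_e$. Hence $\mathbb E\pi_e=-\mathbb E\sigma_e$.

With $Q=\sum_eq_e$, condition (1) reads

$$\sum_e\pi_e\le y^0-\frac{k}{x^0+Q}=r^0Q-\frac{r^0Q^2}{x^0+Q}. \tag{5}$$

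Since $\mathbb EQ=0$, we obtain $\sum_e\mathbb E\sigma_e\ge r^0\,\mathbb E\big[Q^2/(x^0+Q)\big]$. Apply (3), divide by $r^0\varepsilon^2/x^0$, and let first $\varepsilon$ and then $\eta$ tend to zero. This gives

$$\mathbb E\Big(\sum_e\varphi(\xi_e)\Big)^2\le\sum_e\frac{\mathbb E\,\varphi(\xi_e)^2}{d_{i(e)}}.$$

To obtain (4), choose a sequence of step functions for which $\varphi(\xi_e)\to\xi_e$ in $L^2$ for every $e$. ∎

In the cross-chain environment it is convenient to give an order committed to $i$ at time $t$ the *stamp* $\tau=t+(f_i+w_i)/2$. Substituting into the definition, an order to $i$ with stamp $\tau$ observes an order to $j\neq i$ with stamp $\tau'$ if and only if

$$\tau'-\tau\le\tfrac12\,(w_i+w_j-\delta_{ij}-\delta_{ji}). \tag{6}$$

The right side is nonnegative exactly when $i$ and $j$ are linked.

**Proposition 3.** *In either environment, if a solvent algorithm offers depth $d$, then $\vartheta(H,d)\le1$.*

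*Proof.* We must show that $\mathbf 1^{\top}C\mathbf 1\le\sum_iC_{ii}/d_i$ for every $C\in\mathcal C(H)$. By adding a small multiple of the identity and taking limits, we may assume that the least eigenvalue $\mu$ of $C$ is positive.

*Cross-chain environment.* Send one order to each AMM, all with the same stamp. By (6), an order observes another only if their AMMs are linked. Apply Proposition 2 with $K=C$.

*Reading environment.* One order per AMM is no longer enough, because one-way readings may form cycles. We spread the correlation over many rounds instead.

Orient each unlinked pair as $i\to j$ in such a way that $j$ does not read $i$. Put $M_{ij}=C_{ij}$ if $i\to j$, and $M_{ij}=0$ otherwise. If $D$ is the diagonal part of $C$, then $C=D+M+M^{\top}$. For $0<\lambda<1$, define

$$\Lambda=-\log(1-\lambda),\qquad a_h=\frac{\lambda^h}{h\Lambda},\qquad \rho(\zeta)=\sum_{h\ge1}a_h\zeta^h=-\frac{\log(1-\lambda\zeta)}{\Lambda}.$$

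The numbers $a_h$ are positive and add up to one.

The schedule has $T$ rounds, each with one order to every AMM. Define $K$ by blocks indexed by rounds:

$$K_{s,s}=D,\qquad K_{s,s+h}=a_hM,\qquad K_{s+h,s}=a_hM^{\top}\qquad(h\ge1).$$

A nonzero off-diagonal entry joins an order to some $i$ with a later order to some $j$, where $i\to j$. The first order does not observe the second because it comes earlier. The second does not observe the first because $j$ does not read $i$. Thus $K$ has the required zeros.

Next we show that $K\succeq0$ when $\lambda$ is close to one. We use the classical fact that the logarithm has an unbounded real part and a bounded imaginary part. For $|\zeta|=1$ we have $1-\lambda\le|1-\lambda\zeta|\le2$ and $|\arg(1-\lambda\zeta)|\le\pi/2$. Hence $\rho(\zeta)$ is within $3/\Lambda$ of some $u\in[0,1]$. The Hermitian matrix

$$F(\zeta)=D+\rho(\zeta)M+\overline{\rho(\zeta)}M^{\top}$$

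is therefore within $6\|M\|/\Lambda$, in operator norm, of $(1-u)D+uC\succeq\mu I$. Fix $\lambda$ with $6\|M\|/\Lambda\le\mu$, so that $F\succeq0$ on the unit circle. For real vectors $v_1,\dots,v_T$, put $\hat v(\zeta)=\sum_sv_s\zeta^{-s}$. Then $\sum_{s,s'}v_s^{\top}K_{s,s'}v_{s'}$ is the average of $\hat v^{*}F\hat v$ over the circle, which is nonnegative.

Proposition 2, divided by $T$, now gives

$$\operatorname{tr}D+2\sum_{h<T}\Big(1-\frac hT\Big)a_h\,\mathbf 1^{\top}M\mathbf 1\le\sum_i\frac{C_{ii}}{d_i}.$$

The left side tends to $\mathbf 1^{\top}C\mathbf 1$ as $T\to\infty$. ∎

The reading environment deserves one comment. An AMM that reads the orders of $j$ knows $x_j$. It need not know $y_j$, which may reflect orders to third AMMs. Proposition 3 extends to algorithms that read both reserves, provided that they are regular in the following sense. Near the initial state, the price $\pi/q$ is a function of $q$ and of the reserves read, it is uniformly Lipschitz in the reserves of $Y$, and it equals $r^0+O(\varepsilon)$ when $q$ and the changes in reserves are $O(\varepsilon)$. The CPMM, the naive GMM and the GMM are regular.

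Indeed, on a fixed schedule, induction gives $y_j=b_jy^0-r^0\sum q_e+\gamma r^0\sum|q_e|+O(\varepsilon^2)$, where the sums run over past orders to $j$. Dropping the remainder changes each payment by $O(\varepsilon^3)$ and makes it a function of the order and of those it observes. Thus $\mathbb E\pi_e=-\mathbb E\sigma_e+O(\varepsilon^3)$, which is all that the proof of Proposition 2 needs.

### 4.3 The Linked Market Maker (LMM)

Call a function $U$ of the reserves $\vec x=(x_1,\dots,x_n)$ *pairwise* if it is a sum of terms that each involve one AMM or two linked AMMs. Rank the orders by time in the reading environment. In the cross-chain environment, rank them by stamp and break ties by the index of the AMM.

A pairwise $U$ defines the algorithm that answers an order $q$ to $i$ with

$$\pi=U(\vec x)-U(\vec x+q\mathbf 1_i), \tag{7}$$

where $\vec x$ is the vector of reserves after all lower-ranked orders and $\mathbf 1_i$ is the $i$-th unit vector. The terms that do not involve $i$ cancel. The remaining ones depend on lower-ranked orders to $i$ and to AMMs linked to $i$. All of these orders are observed, by (6) in the cross-chain case.

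Payments telescope, so if $U$ starts at $y^0$, then $y^0-\sum_e\pi_e$ is its final value. Moreover,

$$\sigma=\tfrac12\big[U(\vec x+q\mathbf 1_i)+U(\vec x-q\mathbf 1_i)-2U(\vec x)\big]. \tag{8}$$

The simplest choice of $U$ is quadratic.

**Proposition 4.** *Let $G\in\mathcal G(H)$ and $\eta>0$. For any shares, there is an algorithm whose slippage at $i$ is $(1+\eta)G_{ii}\,r^0q^2/x^0$ for orders of every size, and which satisfies (1) whenever the total reserve of $X$ is at least $x^0/(1+\eta)$.*

*Proof.* Let $u_i=x_i-b_ix^0$ and $Q=\sum_iu_i$. Take $U=y^0-r^0Q+(1+\eta)(r^0/x^0)\,u^{\top}Gu$. The slippage follows from (8), and (5) follows from $u^{\top}Gu\ge Q^2$. ∎

This algorithm handles large orders, but it is tied to the initial price and does not protect individual AMMs. To remove both defects we need a function adapted to the constant product curve. For a parameter $\omega\ge1$, let

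$$\theta=1-\frac1{2\omega},\qquad A=\frac{\theta^2}{\omega^2+1/4},$$

and, for $z,z'>0$,

$$\psi(z,z')=A\left[\frac1z+\frac1{z'}-\frac{2}{\sqrt{zz'}}\exp\Big(-\frac{\omega^2}{2}\log^2\frac z{z'}\Big)\right].$$

**Definition:** Let $G\in\mathcal G(H)$ satisfy $Gb=\mathbf 1$, and write $z_i=x_i/b_i$. The *Linked Market Maker* is the algorithm (7) with

$$U(\vec x)=k\Big[\sum_i\frac{b_i}{z_i}-\sum_{i<j}b_ib_jG_{ij}\,\psi(z_i,z_j)\Big].$$

The first sum alone gives separate CPMMs. When their prices diverge, separate CPMMs hold more $Y$ than the merged CPMM, and this excess is what arbitrageurs collect. The second sum returns part of the excess to the trader who creates it, using only information about linked pairs.

**Lemma 1.** *The function $\psi$ has the following properties.*

- *(a) $\psi(z,z')=\|g(z)-g(z')\|^2$ for a map $g$ into a real Hilbert space.*
- *(b) $\psi(z,m)\le(z-m)^2/(zm^2)$ for all $z,m>0$.*
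- *(c) $|\partial_1\psi(z,z')|\le5/(\omega z^2)$ for all $z,z'>0$.*
- *(d) $\partial_1\psi(z,z)=0$ and $\partial_1^2\psi(z,z)=2\theta^2/z^3$.*

*Proof.* (a) Let $N$ be standard normal, and regard

$$g(z)=\sqrt{A/z}\,\big(\cos(\omega N\log z),\ \sin(\omega N\log z)\big)$$

as an element of $L^2$. With $s=\log(z/z')$,

$$\langle g(z),g(z')\rangle=\frac{A\,\mathbb E\cos(\omega Ns)}{\sqrt{zz'}}=\frac{Ae^{-\omega^2s^2/2}}{\sqrt{zz'}}.$$

(b) Put $t=\sqrt{z/m}$. After multiplying by $z$, the claim is

$$A\big[1+t^2-2te^{-2\omega^2\log^2t}\big]\le(1-t)^2(1+t)^2.$$

Since $1-e^{-v}\le v$ and $t\log^2t\le(1-t)^2$, the left side is at most $A(1+4\omega^2)(1-t)^2=4\theta^2(1-t)^2$. If $t\ge1-1/\omega$, then $2\theta\le1+t$ and the claim follows. If $t<1-1/\omega$, then $A\le\omega^{-2}\le(1-t)^2$, and the left side is at most $A(1+t^2)\le(1-t)^2(1+t)^2$.

(c) Differentiation gives $z^2\partial_1\psi(z,z')=A\chi(s)$, where

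$$\chi(s)=-1+(1+2\omega^2s)\,e^{s/2-\omega^2s^2/2}.$$

With $v=\omega|s|$, the exponent is at most $v/2-v^2/2\le1/4-v^2/4$. Since $ve^{-v^2/4}\le1$, we get $|\chi|\le1+e^{1/4}(1+2\omega)\le5\omega$. Now use $A\le\omega^{-2}$.

(d) This follows from $\chi(0)=0$ and $\chi'(0)=2\omega^2+1/2$. ∎

**Proposition 5.** *Consider the LMM, and define $d^\omega$ by*

$$\frac1{d_i^\omega}=\theta^2G_{ii}+\frac{1-\theta^2}{b_i}.$$

- *(i) The LMM is solvent.*
- *(ii) It is safe if $\gamma>0$ and $\omega\ge10\max_iG_{ii}/\gamma$.*
- *(iii) If $d_i<d_i^\omega$ for all $i$, there is an $\varepsilon>0$ with the following property. For every $x>0$ and after any history, if $|z_j-x|\le\varepsilon x$ for all $j$, then an order to $i$ with $|q|\le\varepsilon x$ has slippage at most $rq^2/(d_ix)$, where $r=k/x^2$.*

Taking $x=x^0$ in (iii) shows that the LMM offers depth $d$. When (iii) holds, we say that it offers depth $d$ *at every price*.

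*Proof.* (i) Let $m=\sum_ix_i=\sum_ib_iz_i$ and $v_i=g(z_i)-g(m)$. By Lemma 1(a) and $Gb=\mathbf 1$,

$$\sum_{i<j}b_ib_jG_{ij}\psi(z_i,z_j)=\sum_ib_i\|v_i\|^2-\sum_{i,j}G_{ij}\langle b_iv_i,b_jv_j\rangle .$$

The last sum is nonnegative because $G\succeq0$. By Lemma 1(b),

$$\sum_ib_i\|v_i\|^2\le\sum_ib_i\frac{(z_i-m)^2}{z_im^2}=\sum_i\frac{b_i}{z_i}-\frac1m .$$

Hence $U(\vec x)\ge k/m$ for all positive reserves, with equality when all $z_i$ coincide. In particular, $U$ starts at $y^0$, and (1) follows.

(ii) If the order moves $z_i$ to $z_i'$, then

$$\pi=kb_i\int_{z_i}^{z_i'}\Big[\frac1{z^2}+\sum_{j\ne i}b_jG_{ij}\,\partial_1\psi(z,z_j)\Big]dz .$$

The first term integrates to $\pi^{CP}$. Since $G\succeq0$, no entry of $G$ exceeds its largest diagonal entry in absolute value. Lemma 1(c) and the choice of $\omega$ then give $|\pi-\pi^{CP}|\le\frac\gamma2|\pi^{CP}|$. In particular $|\pi|\ge\frac12|\pi^{CP}|$, so $\pi-\pi^{CP}\le\gamma|\pi|$.

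(iii) Suppose that all $z_j$ equal $x$. By Lemma 1(d) and $\sum_{j\ne i}b_jG_{ij}=1-b_iG_{ii}$,

$$\frac{\partial^2U}{\partial x_i^2}=\frac{2k}{x^3}\cdot\frac{1-\theta^2(1-b_iG_{ii})}{b_i}=\frac{2r}{d_i^\omega x}. \tag{9}$$

For $x=1$, continuity keeps this derivative below $2r/(d_ix)$ on a neighborhood, and the claim follows from (8). Since $U$ is homogeneous of degree $-1$, the same $\varepsilon$ works for every $x$. ∎

Parts (i) and (ii) hold for orders of any size. The restriction to small orders in (iii) is the cost of safety. Indeed, averaging (2) over $q$ and $-q$ shows that no safe algorithm can reduce the slippage of the local CPMM by more than the average fee on those two orders.

### 4.4 The Characterization

The LMM requires $Gb=\mathbf 1$. It remains to show that this condition costs no depth.

**Lemma 2.** *Let $\Phi$ be continuously differentiable on $[1,\infty)^n$, with positive partial derivatives and bounded sublevel sets. Then $\Phi(G_{11},\dots,G_{nn})$ has a minimizer $G$ on $\mathcal G(H)$. Let $\lambda_i$ be the partial derivatives of $\Phi$ at the minimizer. The shares*

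$$b_i=\frac{\lambda_iG_{ii}}{\sum_j\lambda_jG_{jj}}$$

*satisfy $Gb=\mathbf 1$ and $b_iG_{ii}\le1$.*

*Proof.* The set $\mathcal G(H)$ is closed and convex, and it contains $(n+1)I$. Its elements have $G_{ii}\ge1$, and their entries are bounded by their largest diagonal entry. Thus a minimizer $G$ exists. By the first-order condition, $G$ also minimizes $\sum_i\lambda_iG_{ii}$ on $\mathcal G(H)$.

This semidefinite program is strictly feasible at $(n+1)I$. By strong duality, there is a $C\in\mathcal C(H)$ with $C_{ii}=\lambda_i$ and $\langle G-J,C\rangle=0$. Both $G-J$ and $C$ are positive semidefinite, so $GC=JC$.

Since $G_{ij}C_{ij}=0$ for $i\neq j$, the diagonal of this identity gives $\lambda_iG_{ii}=(C\mathbf 1)_i$. Therefore $b=C\mathbf 1/(\mathbf 1^{\top}C\mathbf 1)$, and $Gb=Jb=\mathbf 1$. Finally, by Cauchy–Schwarz,

$$b_iG_{ii}=\frac{(C\mathbf 1)_i^2}{C_{ii}\;\mathbf 1^{\top}C\mathbf 1}\le1. \qquad ∎$$

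**Theorem 1.** *Consider either environment, with graph of links $H$.*

- *(i) Whatever the shares and the fee, a solvent algorithm can offer depth $d$ only if $\vartheta(H,d)\le1$.*
- *(ii) If $\vartheta(H,d)<1$ and $\gamma>0$, there are shares for which a solvent and safe LMM offers depth $d$ at every price.*
- *(iii) Suppose that the shares $b$ are given and that $\gamma>0$. Let $d^*$ maximize $\sum_ib_i\log d_i$ subject to $\vartheta(H,d)\le1$. Then $\vartheta(H,d^*)=1$ and $d_i^*\ge b_i$ for all $i$. With these shares, every $d$ with $d_i<d_i^*$ for all $i$ is offered at every price by a solvent and safe LMM.*

*Proof.* Part (i) is Proposition 3.

For (ii), let $t=\vartheta(H,d)<1$. By Proposition 1 applied to $d/t$, some $G'\in\mathcal G(H)$ has $d_iG'_{ii}\le t$ for all $i$. Choose an integer $p$ with $nt^p<1$, and apply Lemma 2 to $\Phi=\sum_i(d_iG_{ii})^p$. We obtain shares $b$ and a matrix $G\in\mathcal G(H)$ with $Gb=\mathbf 1$ and $d_iG_{ii}<1$ for all $i$. Since $d_i^\omega\to1/G_{ii}$ as $\omega\to\infty$, Proposition 5 applies for large $\omega$.

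For (iii), apply Lemma 2 to $\Phi=\sum_ib_i\log G_{ii}$. Here $\lambda_iG_{ii}=b_i$, so the shares in the lemma are the given ones. By Proposition 1, the vector $(1/G_{ii})_i$ maximizes $\sum_ib_i\log d_i$ subject to $\vartheta(H,d)\le1$.

The maximizer is unique. Indeed, the matrix $C$ in the proof of the lemma has $\mathbf 1^{\top}C\mathbf 1=1$, $C\mathbf 1=b$ and $C_{ii}=b_i/G_{ii}$. Let $d$ be feasible, and let $G'$ be given by Proposition 1. The matrix $P_{ij}=C_{ij}/(b_ib_j)$ satisfies $P\succeq J$ by Cauchy–Schwarz. By the Schur product theorem, the entrywise product of $P$ and $G'$ also dominates $J$, and it is diagonal. A diagonal matrix dominates $J$ only if the reciprocals of its diagonal entries add up to at most one. Hence $\sum_ib_iG_{ii}d_i\le1$. Strict concavity of the logarithm gives $\sum_ib_i\log(G_{ii}d_i)<0$ unless $d_i=1/G_{ii}$ for all $i$.

Thus $d_i^*=1/G_{ii}\ge b_i$, and $\vartheta(H,d^*)=1$ by homogeneity. The last claim follows from Proposition 5 as before. ∎

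Part (iii) says that existing pools can approach the frontier without moving capital, at a point where none of them has less depth than before. Its objective is the one used to define the entropy of a convex corner in Csiszár et al. (1990).

> **Toy example - Part 2: Five chains in a ring.**
>
> Five AMMs hold 100 ETH and 400,000 UST each. Messages take one minute between neighbors and two minutes otherwise. Orders settle in one minute, so $H$ is a pentagon.
>
> Let $C$ have ones on the diagonal, zeros between neighbors and $(\sqrt5-1)/2$ elsewhere. It is positive semidefinite and $\mathbf 1^{\top}C\mathbf 1=5\sqrt5$. Hence no solvent protocol offers a common depth above $1/\sqrt5$.
>
> Let $G$ have $\sqrt5$ on the diagonal, $(5-\sqrt5)/2$ between neighbors and zeros elsewhere. Then $G\in\mathcal G(H)$ and $Gb=\mathbf 1$. For large $\omega$, a small order on any chain faces the slippage of a pool with about $500/\sqrt5\approx223.6$ ETH.
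>
> If instead each pair of neighbors shares a 100 ETH pool, each chain reaches only 200 ETH.

## 5 Implications of the Characterization

We repeatedly use one consequence of Theorem 1. Let $S$ be a set of AMMs with no links among them. Put $C_{ij}=d_id_j$ for $i,j\in S$, and $C_{ij}=0$ otherwise. Then $C\in\mathcal C(H)$, so every solvent algorithm that offers depth $d$ satisfies

$$\sum_{i\in S}d_i\le1. \tag{10}$$

### 5.1 Settlement Time

**Corollary 1.** *Suppose that $n\ge2$ chains have a common settlement time $w$, and let $H_w$ link the pairs with $\delta_{ij}+\delta_{ji}\le2w$. The supremum, over shares and solvent algorithms, of the common depth offered is $1/\vartheta(H_w)$. It equals $1$ if $2w$ is at least the longest round trip between two chains, and it is at most $1/2$ otherwise. It equals $1/n$ if $2w$ is less than the shortest round trip.*

*Proof.* The formula follows from Theorem 1 and homogeneity. For the complete graph, $\vartheta=1$. The other upper bounds follow from (10), and separate CPMMs attain $1/n$. ∎

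Thus faster messages add no guaranteed depth until they are fast enough to create a link. When settlement is immediate and delays are positive, (10) applies to the set of all AMMs. Any depths offered by a solvent protocol are then also offered by separate CPMMs with suitable shares.

### 5.2 Partial Adoption and the Cost of Reading

**Corollary 2.** *Consider solvent algorithms in the reading environment.*

- *(i) Suppose that the AMMs outside a set $S$ keep the CPMM. Whatever the members of $S$ read, none of them can offer depth above $b_S=\sum_{j\in S}b_j$. If they read one another and $\gamma>0$, all of them can safely offer any depth below $b_S$.*
- *(ii) If each AMM reads at most $m$ others, then $\sum_id_i\le m+1$.*

*Proof.* (i) A CPMM $j$ reads nobody and offers depth $b_j$. Apply (10) to one adopter together with all the non-adopters. For the converse, take $G_{ij}=1/b_S$ for $i,j\in S$, $G_{jj}=1/b_j$ for $j\notin S$, and zeros elsewhere. Then $Gb=\mathbf 1$, and $G\succeq J$ by Cauchy–Schwarz. The corresponding LMM coincides with the CPMM outside $S$, and Proposition 5 applies.

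(ii) The graph $H$ has maximum degree at most $m$, so it can be colored with $m+1$ colors. Add (10) over the color classes. ∎

Adoption can therefore multiply the depth of AMM $i$ by almost $b_S/b_i$, a factor that is largest for the smallest adopter. Part (ii) shows that the average depth grows at most linearly in the number of AMMs read.

### 5.3 Sharing Information versus Merging Pools

Several AMMs can share a CPMM only if they are pairwise linked, since one of any two orders to that CPMM must be priced with knowledge of the other. This suggests the following class of designs.

**Definition:** A *merging design* places a fraction $\lambda_S$ of the liquidity in one CPMM for each clique $S$ of $H$. It splits an order to $i$ among the CPMMs with $i\in S$, in proportion to their fractions.

The proportional split is optimal at the initial state, and it gives depth $d_i=\sum_{S\ni i}\lambda_S$. In particular, the common depth of a merging design is at most the size of the largest clique divided by $n$. Recall that a graph is *perfect* if the chromatic number of every induced subgraph equals the size of its largest clique.

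**Proposition 6.** *Let $\gamma>0$, and allow the shares to be chosen.*

- *(i) Merging designs offer every $d$ with $\vartheta(H,d)<1$ if and only if $H$ is perfect.*
- *(ii) Suppose that each pair is linked independently with probability $1/2$. With probability tending to one, a safe LMM offers a common depth of order $1/\sqrt n$, whereas merging designs offer $O(\log n/n)$.*
- *(iii) For some $c>0$ and infinitely many $n$, there is a graph on which a safe LMM offers any common depth below $1/\log_2n$, whereas merging designs offer at most $n^{-c}$.*

*Proof.* (i) Merging designs offer the positive vectors in the convex hull of the indicator vectors of cliques, including the empty clique. This hull equals $\{d\ge0:\vartheta(H,d)\le1\}$ if and only if $H$ is perfect (Grötschel, Lovász and Schrijver, 1986). The latter set is the closure of the set of positive vectors with $\vartheta(H,d)<1$.

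(ii) With probability tending to one, $\vartheta(H)=\Theta(\sqrt n)$ (Juhász, 1982) and, by a union bound, all cliques have size $O(\log n)$.

(iii) Let $m$ be a multiple of four and $n=2^m$. Index the AMMs by $s\in\{-1,1\}^m$, and link two of them unless their indices are orthogonal. Put $G_{st}=\langle s,t\rangle^2/m$. Then $G-J$ is the Gram matrix of the matrices $(ss^{\top}-I)/\sqrt m$. Hence $G\in\mathcal G(H)$ and $\vartheta(H)\le m$.

A clique is a set of sign vectors with no orthogonal pair. By Frankl and Rödl (1987), such a set has at most $2^{(1-c)m}$ elements, for an absolute constant $c>0$. ∎

### 5.4 Arbitrage and MEV Sandwich Attacks

Greater depth also reduces two other costs of fragmentation. We measure both before fees.

**Proposition 7.** *Suppose that the LMM starts with all $z_j=x$, and let $r=k/x^2$.*

- *(i) After an order $q$ to $i$, the largest profit from orders with zero net position in $X$ is $(1/d_i^\omega-1)\,rq^2/x+O(|q|^3)$.*
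- *(ii) An attacker who surrounds that order with orders $\hat q$ and $-\hat q$ to the same AMM earns $2r\hat qq/(d_i^\omega x)+O\big((|q|+|\hat q|)^3\big)$.*

*For separate CPMMs, the same formulas hold with $b_i$ in place of $d_i^\omega$.*

*Proof.* By the proof of Proposition 5(i), the minimum of $U$ given a total reserve $x+q$ is $k/(x+q)$. The profit in (i) is therefore $U(\vec x+q\mathbf 1_i)-k/(x+q)$. The profit in (ii) is

$$U(\vec x)-U(\vec x+\hat q\mathbf 1_i)+U\big(\vec x+(\hat q+q)\mathbf 1_i\big)-U(\vec x+q\mathbf 1_i).$$

Expand both expressions using (9) and $\partial U/\partial x_i=-r$, which follows from Lemma 1(d). Separate CPMMs are the case $G=\operatorname{diag}(1/b_i)$. ∎

Unlike the GMM under complete information, the LMM leaves some arbitrage. We do not claim that it minimizes either profit.

## 6 Conclusion

We have determined how far information can substitute for a single pool of liquidity. For solvent AMMs that trade one pair, the depth that can be guaranteed to small orders depends only on which pairs of AMMs are mutually informed, and its limit is set by the Lovász number of that graph. The LMM approaches this limit and, with a positive fee, protects each AMM individually.

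Several questions remain. Our notion of depth is a guarantee against every pattern of small orders. An algorithm that widens its spread after unusual patterns could do better on average, and we have not determined by how much. We have also left aside latencies with arbitrary asymmetries, AMMs that relay messages in the reading environment, and changes in liquidity. Finally, we have taken the links as given. Since a link adds depth only if both AMMs maintain it, Theorem 1 provides a starting point for studying which links competing AMMs would choose to form.
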